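# The Limits of a Binary Instrument in Endogenous Quantile Regression with Measurement Error in Dependent Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su (2026) identifies a linear quantile regression with an endogenous regressor and a mismeasured outcome under a common support condition, which excludes discrete instruments. This paper asks how far that condition can be relaxed when the regressor is bounded and the quantile effect is continuous and strictly increasing. A relevant binary instrument suffices if the error distribution is known. If it is unknown, then for every continuous binary first stage we construct two observationally equivalent models with different quantile effects. A continuous functional of the quantile effect function is identified if and only if it depends only on the mean effect and the two extreme effects. The construction needs only a two-component normal mixture error and a copula density that may vanish near the boundary. Among finite normal mixture errors it is sharp: either a third instrument value or a strictly positive copula density restores identification.

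**Keywords:** Measurement error, quantile regression, binary instrument, control variable, nonidentification.

## 1 Introduction

Classical measurement error in the outcome biases quantile regression. Hausman, Liu, Luo and Palmer (2021) show that the coefficient functions can still be identified, without knowledge of the error distribution, if some exogenous regressor is continuously distributed and has a strictly monotone coefficient. Su (2026) extends this result to a triangular system with an endogenous regressor and an unrestricted copula between the latent rank and the control variable.

The extension assumes that the control variable has full support at almost every value of the regressor. Su's Remark 1 notes that this is strong and that the proof cannot do without it. Whether the conclusion can do without it is left open. The question matters because many instruments are binary. With an accurately measured outcome and scalar heterogeneity, a binary instrument can replace common support (Torgovitsky, 2015; D'Haultfœuille and Février, 2015a), so one might expect the same here.

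We show that it cannot. Take any continuous, bounded first stage with a binary instrument, however strong. There are two models that meet Su's identification conditions on the coefficients, error and copula density, generate exactly the same data, and have different quantile effects. The difference can be large. In one model the effects are almost uniform on $[-1,1]$, while in the other half of the population has almost no effect.

We then determine what survives. The mean, smallest and largest effects are identified, and every identified continuous functional of the quantile effect function is a function of these three numbers. For finite normal mixture errors, the family used in Su's simulations, we also find the exact instrument requirement: two values do not suffice and three do. Our copula densities vanish near the boundary. Within this error family that is unavoidable.

This paper relates to the literature on discrete instruments with a continuous treatment. Identification of the mean effect is due to Masten and Torgovitsky (2016). Newey and Stouli (2021) identify quantile effects when the quantile control regression has a known linear form, which outcome error generally destroys. Ishihara (2021) obtains point identification from linearity on an interval, with no outcome error. Our known-error benchmark uses the quantile matching argument of this literature. To our knowledge, the counterexample and the characterization are new.

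The proofs also borrow from deconvolution. Cancelling a common factor between two channels is standard in blind identification (Xu, Liu, Tong and Kailath, 1995). D'Haultfœuille and Février (2015b) identify mixtures from support boundaries. Lemma B.2, on inverting two moving averages, is known (Berenstein, Taylor and Yger, 1983; Casey and Walnut, 1994), and we include a short proof.

Section 2 gives the model and main results. Section 3 describes the construction, Section 4 shows that it is sharp, and Section 5 concludes. Proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the supremum norm and $*$ denotes convolution. "Smooth" means $C^\infty$, and $\mathcal B$ is the set of continuous, strictly increasing functions on $[0,1]$.

## 2 Model and Identification

Consider the triangular system

$$Y=\alpha(U)+X\beta(U)+\varepsilon,\qquad X=h_Z(V).\tag{2.1}$$

The variables $Z$, $(U,V)$ and $\varepsilon$ are mutually independent, and $U,V\sim\mathcal U[0,1]$. The instrument takes finitely many values, each with positive probability. Write $\mathcal X$ for the support of $X$ and $\mathcal X(v)$ for the set of values $h_z(v)$.

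**Assumption 1.** Restrictions on the first stage: Each $h_z:[0,1]\to\mathbb R$ is continuous and strictly increasing. For almost every $v$, $\mathcal X(v)$ has at least two points.

**Assumption 2.** Restrictions on coefficients: $\alpha$ is continuous on $[0,1]$, $\beta\in\mathcal B$, and $\alpha+x\beta$ is strictly increasing for every $x\in\mathcal X$.

**Assumption 3.** Restrictions on the error: $\varepsilon$ has a density $f_\varepsilon$, mean zero and a nonvanishing characteristic function, and $\mathbb E e^{t|\varepsilon|}<\infty$ for some $t>0$.

**Assumption 4.** Restrictions on the copula: $(U,V)$ has a density $c$ that is continuous on $(0,1)^2$.

Assumptions 2–4 imply Su's Assumptions 2, 3 and 4(a). We read continuity of $c$ on the open square, as is necessary for the Gaussian copula in that paper. Su's Assumption 1 concerns only the first stage and holds, for example, when each $h_z$ has a continuous positive derivative. What we drop is common support, Su's Assumption 4(b).

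Fix a first stage satisfying Assumption 1. A *structure* is a quadruple $(\alpha,\beta,f_\varepsilon,c)$ satisfying Assumptions 2–4. Two structures are *equivalent* if they generate the same distribution of $(Y,X,Z)$. We mark the second with tildes. Let $A_{x,v}$ be the law of $\alpha(U)+x\beta(U)$ given $V=v$. Since $V$ is a known function of $(X,Z)$, equivalence means

$$A_{x,v}*f_\varepsilon=\tilde A_{x,v}*\tilde f_\varepsilon\quad\text{for almost every }v\text{ and all }x\in\mathcal X(v).\tag{2.2}$$

**Proposition 2.1. Benchmark.** *Under Assumptions 1–4:*

*(a) Equivalent structures have the same $\beta(0)$, $\int_0^1\beta$ and $\beta(1)$.*

*(b) Equivalent structures with the same error density coincide.*

By part (b), any failure of identification comes from not knowing the error distribution.

### 2.1 Binary Instruments

**Theorem 2.1. Nonidentification.** *Let $Z$ be binary, with any first stage satisfying Assumption 1. Fix $\eta>0$ and an error $\varepsilon_0$ satisfying Assumption 3.*

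*(a) For every $\beta^\circ\in\mathcal B$ and $\tau\in(0,1)$, there are equivalent structures with $\|\beta-\beta^\circ\|<\eta$ and $\beta(\tau)\ne\tilde\beta(\tau)$.*

*(b) There are equivalent structures whose slopes are uniformly within $\eta$ of*

$$2u-1\qquad\text{and}\qquad\min(4u-1,0)+\max(4u-3,0).$$

*In both parts, the coefficient functions are smooth on $(0,1)$, and both copula densities are within $\eta$ of $1$ in $L^1$. One error has the law of $\varepsilon_0$, and the other is a mixture of two translates of that law.*

See Appendix A for the proof. In part (b), the interquartile range of the effects is close to one in the first structure and close to zero in the second. Subtracting a common constant from both slopes preserves equivalence, so part (a) shows that even the sign of $\beta(\tau)$ is not identified.

Call $\Phi:\mathcal B\to\mathbb R$ *identified* if $\Phi(\beta)=\Phi(\tilde\beta)$ for every pair of equivalent structures.

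**Theorem 2.2. Identified Functionals.** *Let $Z$ be binary and let Assumptions 1–4 hold. A functional $\Phi$ that is continuous in the supremum norm is identified if and only if it is a function of*

$$\Big(\beta(0),\ \int_0^1\beta(u)\,du,\ \beta(1)\Big).$$

*The same holds when errors are restricted to mixtures of at most two normal distributions.*

Thus neither the variance of the effect nor the share of the population with a positive effect is identified. The theorem concerns identification over the whole model. It does not say that every data distribution is ambiguous.

**Remark 1.** In our examples, the intercept and the gap between the two error components carry a large finite scale $\kappa$, which we do not compute. The copula densities vanish on thin strips along $u=0$ and $u=1$ and need not be bounded. They satisfy Su's continuity condition for identification, but not the positivity condition 5(c) that Su adds for estimation.

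**Remark 2.** Exogenous covariates that enter the first stage linearly do not repair the failure. If $X=\pi'W+h_Z(V)$, give $W$ the coefficient $-\pi\beta(U)$. Then $Y=\alpha(U)+h_Z(V)\beta(U)+\varepsilon$, and Theorem 2.1 applies whatever the support of $W$.

## 3 Construction

Suppose first that the instrument moves $X$ infinitesimally. Let $T$ be the latent outcome, $w(T)$ the individual effect, and $N\in\{0,1\}$ an independent error. The data then depend only on the law of $T+N$ and on the pooled effect

$$\tilde w(t)=\mathbb E[w(T)\mid T+N=t].$$

If $\tilde w$ is increasing, it is itself a valid effect function for a model in which $N$ belongs to the true outcome.

We record this situation as follows. A *template* consists of $q\in(0,1)$, $\ell>2$ and smooth functions $w,\tilde w,p$ on $\mathbb R$. With

$$a(t)=w(t)-\tilde w(t),\qquad b(t)=\tilde w(t)-w(t-1),$$

we require:

- **(T1)** $p$ is a probability density, positive exactly on $(0,\ell)$. Also $w'>0$ on $(0,\ell)$ and $\tilde w'>0$ on $(0,\ell+1)$.
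- **(T2)** $a=0$ on $(-\infty,1]$, $b=0$ on $[\ell,\infty)$, and $a,b>0$ on $(1,\ell)$.
- **(T3)** $q\,a(t)p(t)=(1-q)\,b(t)p(t-1)$ for all $t$.

Let $T\sim p$ and $P(N=0)=q$. The *profiles* of the template are the quantile functions of $w(T)$ and $\tilde w(T+N)$. A pair of functions on $[0,1]$ is *attainable* if it is a uniform limit of pairs of profiles.

**Proposition 3.1. Exact Realization.** *Let $Z$ be binary and let Assumption 1 hold. For every attainable pair, every $\eta>0$ and every $\varepsilon_0$ satisfying Assumption 3, there are equivalent structures whose slopes are uniformly within $\eta$ of that pair. They have the additional properties listed in Theorem 2.1.*

This is the main step. A template gives equivalence only to first order and at one value of $X$. We need exact equivalence at a continuum of pairs $(h_0(v),h_1(v))$, with coefficient functions that do not depend on $v$.

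The copula supplies the necessary freedom, because the density of $T$ can be adjusted separately for each $v$. The adjustment must invert moving averages, which ordinarily leaves an oscillating tail that never vanishes. We cancel this tail by giving the averages incommensurable lengths on a few short intervals.

Templates have a simple geometric source. For $\beta$ smooth on $[0,1]$, let $B(u)=\int_0^u\beta$. Replace the graph of $B$ by the midpoints of a moving chord of half-width $e(u)$, and differentiate:

$$\beta_e(u)=\frac{d}{du}\,\frac{B(u+e(u))+B(u-e(u))}{2}.\tag{3.1}$$

**Lemma 3.1. Chord Midpoints.** *Let $\beta$ and $e$ be smooth on $[0,1]$, with $\beta'>0$ on $[0,1]$ and $e>0$ on $(0,1)$. Suppose that, for some $0<u_1<u_2<1$,*

$$e(u)=u\ \text{ on }[0,u_1],\qquad |e'|<1\ \text{ on }(u_1,u_2),\qquad e(u)=1-u\ \text{ on }[u_2,1].$$

*If $\beta_e'>0$, then $(\beta,\beta_e)$ are the profiles of a template.*

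**Lemma 3.2. Small Contractions.** *Let $g\ge0$ be smooth with compact support in $(0,1)$, and let $0<c_1<C_1$. There is $\delta_0>0$ with the following property. If $\beta$ is smooth on $[0,1]$, $\beta'\ge c_1$, $\|\beta\|_{C^4}\le C_1$ and $0<\delta\le\delta_0$, then $\beta+\delta(g^2)'\in\mathcal B$ and the pair $(\beta,\ \beta+\delta(g^2)')$ is attainable.*

The proofs are in Appendix B. Theorem 2.2 follows by chaining these contractions and their reversals.

## 4 Sharpness

The construction uses two instrument values and a copula density with zeros. For normal mixture errors, it needs both.

**Theorem 4.1. Identification with Normal Mixture Errors.** *Let Assumptions 1–4 hold. Consider two equivalent structures whose errors are finite mixtures of normal distributions, with any numbers of components. The structures coincide if either*

*(a) $\mathcal X(v)$ has at least three points for a set of $v$ of positive measure, or*

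*(b) both copula densities are strictly positive on $(0,1)^2$.*

See Appendix C for the proof. Positivity restores identification, but it gives no uniform statistical guarantee.

**Corollary 4.1. Testing Lower Bound.** *Let $Z$ be binary, let Assumption 1 hold, and fix $\tau\in(0,1)$. There are two triples $(\alpha,\beta,f_\varepsilon)$, with normal mixture errors and different values of $\beta(\tau)$, that have the following property. If the copula density is known only to be continuous and strictly positive, then at every i.i.d. sample size, every test between the triples has worst-case error probabilities summing to at least one.*

## 5 Conclusion

With a bounded regressor and an unknown outcome error, common support in Su's identification theorem cannot be replaced by a relevant binary instrument. Among continuous functionals of the quantile effects, such an instrument identifies only functions of the mean and the two extremes. For finite normal mixture errors, three instrument values are necessary and sufficient. We have not settled whether three suffice for all errors satisfying Assumption 3, nor treated unbounded $h_z$.

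## 6 Appendix

### Appendix A: Proofs of Results in Section 2

Let $\mu_v$ be the law of $(\alpha(U),\beta(U))$ given $V=v$. Let $\gamma_v(r)$ be the value of $(\alpha,\beta)$ at the conditional $r$th quantile of $U$. By Assumption 2, the quantile function of $A_{x,v}$ is $r\mapsto(1,x)\cdot\gamma_v(r)$.

**Proof of Proposition 2.1.** (a) Take distinct $x,x'\in\mathcal X(v)$. Differencing the means in (2.2) shows that $\mathbb E[\beta(U)\mid V=v]$ is common to both structures. Integrating over $v$ gives $\int\beta$.

The characteristic functions of the errors do not vanish, so (2.2) also gives

$$A_{x,v}*\tilde A_{x',v}=A_{x',v}*\tilde A_{x,v}.$$

Minima of supports add under convolution. Hence

$$\min\operatorname{supp}A_{x',v}-\min\operatorname{supp}A_{x,v}=(x'-x)\,\beta(\underline u(v))$$

is common to both structures, where $\underline u(v)$ is the lower end of the support of $U$ given $V=v$. As $U$ is uniform, the essential infimum of $\beta(\underline u(v))$ over $v$ is $\beta(0)$. Maxima of supports give $\beta(1)$ in the same way.

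(b) Deconvolution gives $A_{x,v}=\tilde A_{x,v}$ at two values of $x$. Thus $\gamma_v=\tilde\gamma_v$ and $\mu_v=\tilde\mu_v$ for almost every $v$. The joint law of $(\alpha(U),\beta(U),V)$ is therefore common. It determines $\beta$ as the quantile function of the second coordinate. Since $\beta$ is invertible, it also determines $\alpha$ and $c$. ∎

**Proof of Theorem 2.1.** (a) Choose a smooth $\beta^1$ with positive derivative and $\|\beta^1-\beta^\circ\|<\eta/2$. Apply Lemma 3.2 with some $g$ for which $(g^2)'(\tau)\ne0$. Then apply Proposition 3.1 with a tolerance below both $\eta/2$ and $\delta|(g^2)'(\tau)|/2$.

(b) Let $\beta(u)=2u-1$ and $u_1\in(0,1/4)$. Choose a smooth $\beta^*$ with $\beta^*(1-u)=-\beta^*(u)$ such that:

- it equals $4u-1$ on $[0,u_1]$;
- it is concave on $[0,1/2]$;
- its derivative lies in $(0,4)$ on $(u_1,1/2]$.

Put $H(u)=\int_0^u(\beta^*-\beta)$. This function is symmetric about $1/2$ and equals $u^2$ on $[0,u_1]$. Concavity gives $H'>0$ on $(0,1/2)$. Moreover,

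$$(4H-H'^2)'=2H'\,\big(4-(\beta^*)'\big)>0\quad\text{on }(u_1,1/2).$$

So $e=\sqrt H$ has $|e'|<1$ on $(u_1,1-u_1)$. Since $B$ is quadratic, (3.1) gives $\beta_e=\beta+(e^2)'=\beta^*$, and Lemma 3.1 applies. As $u_1\uparrow1/4$, $\beta^*$ converges uniformly to the second function in the statement. Proposition 3.1 completes the proof. ∎

**Proof of Theorem 2.2.** Sufficiency is Proposition 2.1(a). For necessity, let $\Phi$ be continuous and identified. By Proposition 3.1 with normal $\varepsilon_0$, $\Phi$ takes equal values on every attainable pair in $\mathcal B^2$.

First let $\beta^0,\beta^1$ be smooth with positive derivatives, agree near $0$ and $1$, and have equal integrals. Then $H(u)=\int_0^u(\beta^1-\beta^0)$ has compact support in $(0,1)$. Choose a smooth $g_1\ge0$, compactly supported in $(0,1)$, with $g_1^2>|H|$ on $\operatorname{supp}H$. The function $g_2=(g_1^2-H)^{1/2}$ is smooth, because it is positive near $\operatorname{supp}H$ and equals $g_1$ elsewhere.

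Write $\beta^t=(1-t)\beta^0+t\beta^1$. For $j=0,\dots,n-1$,

$$\beta^{j/n}+\tfrac1n(g_1^2)'=\beta^{(j+1)/n}+\tfrac1n(g_2^2)'.$$

Lemma 3.2 holds uniformly over the $\beta^t$. For large $n$ it gives $\Phi(\beta^{j/n})=\Phi(\beta^{(j+1)/n})$ for every $j$. Hence $\Phi(\beta^0)=\Phi(\beta^1)$.

Now let $\beta^0,\beta^1\in\mathcal B$ share their endpoint values and their mean. Approximate them uniformly by smooth functions with positive derivatives that agree near both endpoints. The integrals of the approximations differ by $o(1)$.

The common mean lies strictly between the endpoint values. So there is a third such function, agreeing with the two near the endpoints, whose integral lies a fixed distance above or below that mean, as needed. Mixing one approximation with it, with weight $o(1)$, equalizes the integrals. The first case and continuity give $\Phi(\beta^0)=\Phi(\beta^1)$. ∎

### Appendix B: Proofs of Results in Section 3

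Call a template *regular* if it also satisfies:

- **(R1)** $q\ne1/2$.
- **(R2)** $w'$ and $\tilde w'$ are positive on $\mathbb R$ and equal $1$ outside a compact set.
- **(R3)** $a(t)=e^{-1/(t-1)}$ just to the right of $1$, and $b(t)=e^{-1/(\ell-t)}$ just to the left of $\ell$.
- **(R4)** There are points $t_j=t_0+j$ and windows $J_j=[t_j-3d,t_j+3d]$ with $J_0\subset(0,1)$, $J_1,\dots,J_m\subset(1,\ell)$ and $J_{m+1}\subset(\ell,\infty)$. We have $w'=1$ on $J_0,\dots,J_m$ and $\tilde w'=1$ on $J_1,\dots,J_m$. For $1\le j\le m$, $a_j:=a(t_j)\in\mathbb Q$ and $b_j:=b(t_j)\in\sqrt2\,\mathbb Q$.

**Lemma B.1.** *The profiles of any template are uniform limits of profiles of regular templates.*

*Proof.* Fix $t_0\in(0,1)$ with $\ell-t_0\notin\mathbb Z$, and define $m$ by $t_m<\ell<t_{m+1}$. Let $\rho>0$ be small.

To obtain (R2), modify $w$ on $(-\infty,\rho)$ and $(\ell-\rho,\infty)$ without lowering $w(0)$ or raising $w(\ell)$. Reset $\tilde w=w$ on $(-\infty,1]$ and $\tilde w=w(\cdot-1)$ on $[\ell,\infty)$.

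To obtain (R3), blend $a$ with $e^{-1/(t-1)}$ on $(1,1+\rho)$, using a cutoff at scale $\rho$, and set $\tilde w=w-a$ there. Both functions vanish to infinite order at $1$, so $\tilde w$ changes by $o(1)$ in $C^1$ and keeps a positive derivative. Treat $b$ on $(\ell-\rho,\ell)$ likewise.

Now redefine $p$ on $(0,\rho)$ and $(\ell-\rho,\ell)$ by (T3). This divides by $b$ near $1$ and by $a$ near $\ell$, both of which stay away from zero. The new $p$ is smooth, and it is positive and uniformly small on these intervals.

For (R4), note that

$$w(t_0)<\tilde w(t_1)<w(t_1)<\dots<\tilde w(t_m)<w(t_m),$$

with successive gaps $b_1,a_1,\dots,b_m,a_m$. An arbitrarily small change in these values puts the gaps in the required dense sets. Within distance $\rho$ of each $t_j$, replace $w$ and $\tilde w$ by smooth functions with positive derivatives, having the new values at $t_j$ and slope one near $t_j$. Keep the two identities in (T2). Leave $p$ unchanged near $t_0$, and redefine it successively near $t_1,\dots,t_m$ by (T3).

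Finally, replacing $q$ by $q'$ and multiplying $p(t)$ by $\big[\tfrac{q(1-q')}{q'(1-q)}\big]^t$ preserves (T3). Take $q'\ne1/2$ within $\rho$ of $q$, and normalize $p$.

As $\rho\to0$, the changes tend uniformly to zero for $p$, for $w$ on $[0,\ell]$, and for $\tilde w$ on $[0,\ell+1]$. The supports are unchanged, so the profiles converge uniformly. ∎

**Lemma B.2.** *Let $\upsilon_a$ be the uniform density on $[0,a]$. If $a,b>0$ and $b/a$ is a quadratic irrational, there are compactly supported Schwartz distributions $\nu_1,\nu_2$ such that $\nu_1*\upsilon_a+\nu_2*\upsilon_b$ is the unit mass at zero.*

*Proof.* Write $\delta_t$ for the unit mass at $t$. The distance from $kb/a$ to $\mathbb Z$ is at least a constant times $1/|k|$ for integers $k\neq0$. So the Fourier transform of $\upsilon_b$ at $2\pi k/a$ has modulus at least a constant times $k^{-2}$. Dividing Fourier coefficients gives an $a$-periodic distribution $W$ with $W*\upsilon_b=\sum_j\delta_{ja}$.

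Take a smooth compactly supported $\chi$ with $\sum_j\chi(\cdot-ja)=1$, and put $\nu_2=\chi W$. The $a$-periodization of $E=\delta_0-\nu_2*\upsilon_b$ is zero. Therefore $F=\sum_{j\ge0}E(\cdot-ja)$ has compact support, and $E=F-F(\cdot-a)=aF'*\upsilon_a$. Take $\nu_1=aF'$. ∎

**Proof of Proposition 3.1.** By Lemma B.1, it suffices to approximate the profiles of a regular template.

*Step 1: The equation.* For small $|s|$, define increasing diffeomorphisms $\sigma_s,\lambda_s$ of $\mathbb R$ by

$$\sigma_s(t)+s\,w(\sigma_s(t))\;=\;t+s\,\tilde w(t)\;=\;1+\lambda_s(t)+s\,w(\lambda_s(t)).\tag{B.1}$$

Let $\omega$ be the average of $w'$ between $t$ and $\sigma_s(t)$. Then (B.1) gives $w(\sigma_s)-\tilde w=a/(1+s\omega)$. Differentiating (B.1) in $s$, and arguing likewise for $\lambda_s$, yields

$$\partial_s\sigma_s=-a\,k_s,\qquad \partial_s\lambda_s=b\,\tilde k_s.\tag{B.2}$$

Here $k_s=[(1+s\omega)(1+sw'(\sigma_s))]^{-1}$. Both $k_s$ and $\tilde k_s$ are smooth in $(s,t)$, are bounded away from zero, have bounded derivatives, and equal $1$ at $s=0$.

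Let $\xi=(\xi_0,\xi_1)$ range over a small closed square about the origin, which we shrink finitely many times. We may assume

$$|\sigma_s(t)-t|<d/4,\qquad|\lambda_s(t)-(t-1)|<d/4.\tag{B.3}$$

With $\Delta=\xi_1-\xi_0$ and $s=\xi_0+\theta\Delta$, define

$$\mathcal S_\xi f=\int_0^1f(\sigma_s)\,\partial_s\sigma_s\,d\theta,\qquad \mathcal L_\xi f=\int_0^1f(\lambda_s)\,\partial_s\lambda_s\,d\theta,\qquad \mathcal A_\xi=q\,\mathcal S_\xi+(1-q)\,\mathcal L_\xi.$$

These operators are symmetric in $(\xi_0,\xi_1)$, and

$$\Delta\,\mathcal S_\xi F'=F\circ\sigma_{\xi_1}-F\circ\sigma_{\xi_0},\qquad \Delta\,\mathcal L_\xi F'=F\circ\lambda_{\xi_1}-F\circ\lambda_{\xi_0}.\tag{B.4}$$

By (T2), $\mathcal S_\xi f=0$ on $(-\infty,1]$ and $\mathcal L_\xi f=0$ on $[\ell,\infty)$, for every $f$. By (T3), $\mathcal A_0p=0$.

A *family* is a collection of smooth functions $f_\xi$, supported in a common compact set, whose $t$-derivatives of all orders are jointly continuous in $(\xi,t)$. Steps 2–4 construct a family with

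$$\mathcal A_\xi f_\xi=0,\qquad f_0=p.\tag{B.5}$$

*Step 2: Inversion on a half-line.* Let $r_\xi$ be a family, and let $t^*=t_j-d$ with $1\le j\le m$. We claim that $\mathcal S_\xi\phi_\xi=r_\xi$ on $[t^*,\infty)$ has a solution $\phi_\xi$, defined on $I=[t^*-d/4,\infty)$, with these properties:

- it vanishes beyond a fixed point;
- its derivatives of all orders are jointly continuous in $(\xi,t)$;
- it is zero whenever $r_\xi$ is zero.

By symmetry assume $\Delta\ge0$. If $\Delta=0$, take $\phi_\xi=(r_\xi/\partial_s\sigma_s)\circ\sigma_s^{-1}$. If $\Delta>0$, write

$$\psi=\sigma_{\xi_0}\circ\sigma_{\xi_1}^{-1}=\mathrm{id}+\Delta g_\xi.$$

By (B.2), $g_\xi$ has a positive lower bound on $I$ and bounded derivatives, uniformly in $\xi$. Put

$$F=\Delta\sum_{i\ge0}r_\xi\circ\sigma_{\xi_1}^{-1}\circ\psi^i,\qquad\phi_\xi=F',$$

where $\psi^i$ is the $i$th iterate. Only $O(1/\Delta)$ terms are nonzero on $I$. We have $F-F\circ\psi=\Delta\,r_\xi\circ\sigma_{\xi_1}^{-1}$, which gives the required equation by (B.4).

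Continuity in $\xi$ is clear where $\Delta>0$. To treat $\Delta\to0$, let $M_{i,n}$ be the supremum of the absolute $n$th derivative of $\psi^i$. The chain rule gives

$$M_{i+1,n}\le(1+C\Delta)M_{i,n}+\Delta\,\Pi_n(M_{i,1},\dots,M_{i,n-1})$$

for fixed polynomials $\Pi_n$. By induction on $n$, $M_{i,n}$ is bounded for $i=O(1/\Delta)$. So every derivative of $\phi_\xi$ is bounded uniformly in $\xi$. The equation reads

$$-g_\xi(y)\int_0^1\phi_\xi\big(y+\theta\Delta g_\xi(y)\big)\,d\theta=r_\xi(\sigma_{\xi_1}^{-1}(y)),\qquad y\in I.$$

Every limit point as $\Delta\to0$ is therefore the solution given for $\Delta=0$. The Arzelà–Ascoli theorem proves the claim.

The same argument, summing to the left, solves $\mathcal L_\xi\phi_\xi=r_\xi$ on $(-\infty,t_1+d]$ with $\phi_\xi$ vanishing far to the left. It applies because $b$ is bounded away from zero on $(-\infty,t_1+3d]$.

*Step 3: Moving the residual into the windows.* Start from $f_\xi=p$. At each stage, write $r_\xi=\mathcal A_\xi f_\xi$ for the current residual. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,-d/2]$ and $\chi=1$ on $[d/2,\infty)$.

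First solve $(1-q)\mathcal L_\xi\phi=r_\xi$ on $(-\infty,t_1+d]$, and subtract $(1-\chi(\cdot-t_0))\phi$ from $f_\xi$. By (B.3) and $J_0\subset(0,1)$, $\mathcal S_\xi$ annihilates this correction. The new residual vanishes on $(-\infty,t_1-d]$.

Next, for $j=1,\dots,m$ in turn, solve $q\mathcal S_\xi\phi=r_\xi$ on $[t_j-d,\infty)$ and subtract $\phi^*=\chi(\cdot-t_j)\phi$. By (B.3):

- $\mathcal S_\xi\phi^*=0$ for $t\le t_j-d$;
- $q\mathcal S_\xi\phi^*=r_\xi$ for $t\ge t_j+d$;
- $\mathcal L_\xi\phi^*=0$ for $t\le t_{j+1}-d$.

So the residual is unchanged to the left of $t_j-d$ and becomes zero on $[t_j+d,t_{j+1}-d]$. For $j=m$, $\mathcal L_\xi\phi^*$ vanishes everywhere, because $t_{m+1}-d>\ell$.

The residual is now a family supported in $\bigcup_{j=1}^m[t_j-d,t_j+d]$. All corrections vanish at $\xi=0$.

*Step 4: Removing the residual.* We seek a correction $\phi=\sum_{j=0}^m\phi_j(\cdot-t_j)$ with each $\phi_j$ supported in $[-2d,2d]$. By (B.3) and (T2), $\mathcal A_\xi\phi$ is supported within $9d/4$ of $t_1,\dots,t_m$. For $t$ within that distance of $t_j$, (R4) gives

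$$\sigma_s(t)=t-\frac{s}{1+s}\,a_j,\qquad\lambda_s(t)=t-1+\frac{s}{1+s}\,b_j.$$

Put $\zeta_z=\xi_z/(1+\xi_z)$ and $\Gamma=[(1+\xi_0)(1+\xi_1)]^{-1}$. The equation $\mathcal A_\xi\phi=r_\xi$ becomes

$$S_j\phi_j+L_j\phi_{j-1}=r_{\xi,j},\qquad j=1,\dots,m.\tag{B.6}$$

Here $r_{\xi,j}$ is the part of the residual near $t_j$, recentred at zero, and

$$S_j\phi(t)=-q\Gamma a_j\int_0^1\phi\big(t-a_j\zeta_0-\theta a_j(\zeta_1-\zeta_0)\big)\,d\theta,$$

$$L_j\phi(t)=(1-q)\Gamma b_j\int_0^1\phi\big(t+b_j\zeta_0+\theta b_j(\zeta_1-\zeta_0)\big)\,d\theta.$$

For a compactly supported distribution $\nu$, define

$$[\nu]\phi(t)=\big\langle\nu,\ \phi(t+(\zeta_1-\zeta_0)\,\cdot\,)\big\rangle.$$

Then $[\nu*\nu']=[\nu][\nu']$, and the unit mass at zero acts as the identity. This remains true when $\zeta_1=\zeta_0$.

Let $\mathcal R$ be the commutative ring generated by these operators, translations by fixed multiples of $\zeta_0$, and multiplication by continuous functions of $\xi$. Each element of $\mathcal R$ maps families to families and enlarges supports by $O(|\xi|)$.

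Up to invertible factors in $\mathcal R$, $S_i$ is $[\upsilon_{a_i}]$ and $L_j$ is $[\upsilon_{b_j}]$. By (R4) and Lemma B.2, every pair $S_i,L_j$ generates the unit ideal. So do the two products, and hence there are $E_1,E_2\in\mathcal R$ with

$$E_1\prod_jS_j+E_2\prod_jL_j=1.$$

The matrix of (B.6) is bidiagonal, of size $m\times(m+1)$. Deleting its first column leaves determinant $\prod S_j$, and deleting its last leaves $\prod L_j$. Pad the adjugate of each square submatrix with a zero row in the deleted position. Then $E_1$ times the first plus $E_2$ times the second is a right inverse over $\mathcal R$.

Applying this inverse to $(r_{\xi,j})$ solves (B.6), with supports in $[-2d,2d]$ for small $\xi$. Subtracting $\phi$ from $f_\xi$ gives (B.5).

*Step 5: Positivity.* Assume $\Delta\ge0$. By (B.2) and (B.5),

$$\mathcal L_\xi f_\xi=G_\xi:=\tfrac{q}{1-q}\,aK_\xi,\qquad K_\xi=\int_0^1f_\xi(\sigma_s)\,k_s\,d\theta.$$

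As $\xi\to0$, $K_\xi\to p$ in $C^1$. Also $p(1)>0$, and $a'/a\to\infty$ as $t\downarrow1$ by (R3). Hence there is a small $\rho>0$ such that, for all small $\xi$, $G_\xi=0$ on $(-\infty,1]$ and $G_\xi'>0$ on $(1,1+\rho]$.

If $\Delta>0$, differentiating (B.4) gives

$$\lambda_{\xi_1}'(t)\,f_\xi(\lambda_{\xi_1}(t))=\lambda_{\xi_0}'(t)\,f_\xi(\lambda_{\xi_0}(t))+\Delta\,G_\xi'(t).$$

For $t\le1+\rho$, the point $\lambda_{\xi_0}(t)$ lies at least a fixed positive multiple of $\Delta$ to the left of $\lambda_{\xi_1}(t)$. Since $f_\xi$ vanishes far to the left, induction shows that $f_\xi(\lambda_{\xi_1}(t))$ is zero for $t\le1$ and positive for $1<t\le1+\rho$. If $\Delta=0$, the same follows directly from $f_\xi(\lambda_s)\,b\,\tilde k_s=G_\xi$.

The mirror argument at $\ell$ exchanges $a$ with $b$ and $\lambda$ with $\sigma$. It shows that $f_\xi(\sigma_{\xi_1}(t))$ is zero for $t\ge\ell$ and positive for $\ell-\rho\le t<\ell$. On $[\rho/2,\ell-\rho/2]$, positivity follows from $f_\xi\to p$.

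Thus $f_\xi$ is positive on the interval

$$\big(\max_z\lambda_{\xi_z}(1),\ \min_z\sigma_{\xi_z}(\ell)\big)$$

and zero elsewhere. The endpoints tend to $0$ and $\ell$ as $\xi\to0$. Normalize $f_\xi$ to integrate to one.

*Step 6: The two structures.* For large $\kappa$, put $\xi_z(v)=h_z(v)/\kappa$. Boundedness of $h_z$ keeps $\xi(v)$ in the square. Given $V=v$, let $T$ have density $f_{\xi(v)}$ and distribution function $F_v$. By (B.4) and (B.5),

$$\tilde F_v=q\,F_v\circ\sigma_{\xi_z(v)}+(1-q)\,F_v\circ\lambda_{\xi_z(v)}$$

is the same distribution function for $z=0$ and $z=1$. Let $\tilde T$ have this law given $V=v$. Take $Z$, $N$ and $\varepsilon_0$ independent of each other and of $(T,\tilde T,V)$.

By (B.1), for $s=\xi_z(v)$ the variables $T+sw(T)+N$ and $\tilde T+s\tilde w(\tilde T)$ have the same conditional law. Therefore

$$Y=\kappa T+Xw(T)+\big\{\varepsilon_0+\kappa(N-\mathbb EN)\big\}$$

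and

$$\tilde Y=\kappa(\tilde T-\mathbb EN)+X\tilde w(\tilde T)+\varepsilon_0$$

have the same law given $(V,Z)$.

It remains to check the assumptions. The marginal density $\bar f=\int_0^1f_{\xi(v)}\,dv$ of $T$ is smooth and is positive exactly on a bounded open interval. Its quantile function $Q$ is continuous and strictly increasing on $[0,1]$ and smooth on $(0,1)$. Set

$$U=Q^{-1}(T),\qquad\alpha=\kappa Q,\qquad\beta=w\circ Q,\qquad c(u,v)=\frac{f_{\xi(v)}(Q(u))}{\bar f(Q(u))}.$$

Assumptions 2 and 4 hold. The same construction applies to $\tilde T$, whose conditional density is positive on a single interval because $\ell>2$. The error in braces satisfies Assumption 3, since $q\ne1/2$ keeps the characteristic function of $N$ away from zero.

As $\kappa\to\infty$, the conditional densities converge to $p$ and $qp+(1-q)p(\cdot-1)$, uniformly in $(t,v)$. So both copula densities tend to $1$ in $L^1$. The support endpoints also converge, so the two slopes converge to the profiles at every point of $[0,1]$. The convergence is uniform, because the slopes are monotone and the limits are continuous. ∎

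**Proof of Lemma 3.1.** Put $u_\pm(u)=u\pm e(u)$. The map $u_+$ is a diffeomorphism of $[0,u_2)$ onto $[0,1)$, and $u_-$ is one of $(u_1,1]$ onto $(0,1]$. Using these inverses, define the smooth maps

$$R_-=u_-\circ u_+^{-1}\ \text{ on }[0,1),\qquad R_+=u_+\circ u_-^{-1}\ \text{ on }(0,1].$$

They are mutually inverse diffeomorphisms between $(2u_1,1)$ and $(0,2u_2-1)$, where they move points by at least $2\min_{[u_1,u_2]}e>0$. Elsewhere $R_-=0$ and $R_+=1$.

Choose a smooth $P$ near $[-1,0]$ with $P'>0$, $P(0)\in(2u_1,1)$, and $P(t-1)=R_-(P(t))$ for $t$ near $0$. Extend it by

$$P(t-1)=R_-(P(t))\quad(t\le0),\qquad P(t)=R_+(P(t-1))\quad(t\ge0).$$

The result is a smooth distribution function that reaches $0$ and $1$ in finitely many steps, with $P'>0$ wherever $0<P<1$. Translate it so that this set is $(0,\ell)$.

Let $\tilde P(t)=\{P(t)+P(t-1)\}/2$. By construction,

$$P(t)=u_+(\tilde P(t)),\qquad P(t-1)=u_-(\tilde P(t)).$$

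In particular, $\tilde P(t)\le u_1$ exactly when $t\le1$, and $\tilde P(t)\ge u_2$ exactly when $t\ge\ell$. So $\ell>1$.

Take $q=1/2$, $p=P'$, $w=\beta\circ P$ and $\tilde w=\beta_e\circ\tilde P$. From (3.1),

$$\beta_e=\tfrac12(1+e')\,\beta(u_+)+\tfrac12(1-e')\,\beta(u_-).\tag{B.7}$$

With $e'$ evaluated at $\tilde P(t)$, this gives

$$a(t)=\tfrac12(1-e')\{w(t)-w(t-1)\},\qquad b(t)=\tfrac12(1+e')\{w(t)-w(t-1)\}.$$

We also have $p(t)=(1+e')\tilde P'(t)$ and $p(t-1)=(1-e')\tilde P'(t)$. Conditions (T1)–(T3) follow. The inequality $w(1)=\tilde w(1)<\tilde w(\ell)=w(\ell-1)$ shows that $\ell>2$. Since $T+N$ has distribution function $\tilde P$, the profiles are $\beta$ and $\beta_e$. ∎

**Proof of Lemma 3.2.** Taylor's formula gives

$$\tfrac12\{B(u+e)+B(u-e)\}-B(u)=e^2K(u,e),\qquad K(u,e)=\tfrac12\int_{-1}^1(1-|\theta|)\,\beta'(u+\theta e)\,d\theta\ge \tfrac{c_1}{2}.$$

For small $\delta$, the implicit function theorem solves $e_0\sqrt{K(u,e_0)}=\sqrt\delta\,g(u)$. The solution $e_0\ge0$ is smooth and has the same support as $g$. It satisfies $\|e_0\|_{C^2}=O(\sqrt\delta)$, uniformly over the admissible $\beta$. Thus $\beta_{e_0}=\beta+\delta(g^2)'$.

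Differentiating (B.7) shows that, for any half-width $e$,

$$\beta_e'=\tfrac12(1+e')^2\beta'(u_+)+\tfrac12(1-e')^2\beta'(u_-)+\tfrac12e''\{\beta(u_+)-\beta(u_-)\}\ \ge\ c_1-C_1|ee''|.\tag{B.8}$$

Choose $\delta_0$ so that $|e_0'|<1$ and $|e_0e_0''|\le c_1/(2C_1)$. Then $\beta_{e_0}\in\mathcal B$.

We now adjust $e_0$ at the endpoints. Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$, with values in $[0,1)$ on $(0,\infty)$, and zero on $[1,\infty)$. Define $\psi(0)=0$ and $\psi'(s)=\chi((\log s)/M)$. Then $\psi(s)=s$ on $[0,1]$, $\psi$ is eventually constant, and $|\psi\psi''|\le\|\chi'\|/M$. Fix $M$ so that this bound is at most $c_1/(2C_1)$, and put

$$e(u)=e_0(u)+\rho\,\psi\big(\min(u,1-u)/\rho\big).$$

For small $\rho$, the added term is a constant of order $\rho$ near $1/2$ and near $\operatorname{supp}g$. So $|ee''|<c_1/C_1$, and by (B.8) Lemma 3.1 applies with $u_1=\rho$ and $u_2=1-\rho$.

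Let $\rho\to0$. On $\operatorname{supp}g$ we have $e\to e_0$ and $e'=e_0'$. Elsewhere $e\to0$ uniformly, and (B.7) places $\beta_e(u)$ between $\beta(u-e)$ and $\beta(u+e)$. Hence $\beta_e\to\beta_{e_0}$ uniformly. ∎

### Appendix C: Proofs of Results in Section 4

**Proof of Theorem 4.1.** We consider only those $v$ at which (2.2) holds and $\mathcal X(v)$ has at least two points.

Let $\sigma^2$ be the smallest component variance in either mixture. Let $D$ and $\tilde D$ be the finite measures that place the weights of the components with that variance at their means. By (2.2), the Fourier transform of $A_{x,v}*D-\tilde A_{x,v}*\tilde D$ is $O(e^{-c_0s^2})$ for some $c_0>0$. This compactly supported signed measure therefore has a real analytic density, and so vanishes. Comparing masses shows that both $D$ and $\tilde D$ are nonzero.

Translate $D$ and $\tilde D$ so that each has its first atom at zero, absorbing the difference into $\tilde\alpha$. With $\vartheta=D\{0\}/\tilde D\{0\}$,

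$$(\tilde A_{x,v}-\vartheta A_{x,v})*\tilde D=A_{x,v}*(D-\vartheta\tilde D).\tag{C.1}$$

If $D=\vartheta\tilde D$, then $\tilde A_{x,v}=\vartheta A_{x,v}$ and $\vartheta=1$. The characteristic function of $A_{x,v}$ has isolated zeros, so by (2.2) the two errors differ by a translation. Both have mean zero, so their laws are equal and Proposition 2.1(b) finishes the proof.

Otherwise, let $y^*>0$ be the first atom of $D-\vartheta\tilde D$. We derive a contradiction.

The laws $A_{x,v}$ and $\tilde A_{x,v}$ have the same lower endpoint at two values of $x$. So the supports of $\mu_v$ and $\tilde\mu_v$ have a common first point $o_v$. For $\mathbf p\in\mathbb R^2$, put $y_x(\mathbf p)=(1,x)\cdot(\mathbf p-o_v)$. On both supports, $y_x$ is nondecreasing in $x$.

Convolution with a nonzero, finitely supported signed measure shifts the minimum of a compact support by the location of its first atom. So (C.1) implies:

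> (∗) For $x\in\mathcal X(v)$, the images of $\tilde\mu_v$ and $\vartheta\mu_v$ under $y_x$ agree on $[0,y^*)$, and on no longer interval starting at zero.

Two facts follow.

*Fact 1. If $x''<x$ both lie in $\mathcal X(v)$, then $\tilde\mu_v=\vartheta\mu_v$ on $\{y_x<y^*\}$.* Let $r^*=\mu_v\{y_x<y^*\}$. For $0<r<r^*$, we have $y_{x''}(\gamma_v(r))\le y_x(\gamma_v(r))<y^*$. By (∗), the points $\tilde\gamma_v(\vartheta r)$ and $\gamma_v(r)$ have the same values of both $y_x$ and $y_{x''}$, so they are equal. Also $\tilde\mu_v\{y_x<y^*\}=\vartheta r^*$. This proves the fact.

*Fact 2. If $x<x'$ and $x'\in\mathcal X(v)$, then $\tilde\mu_v$ and $\vartheta\mu_v$ cannot agree on $\{y_x<y^*\}$.* The parts of the two supports in $\{y_x\ge y^*\}$ are compact and exclude $o_v$. By strict monotonicity of the slopes, their second coordinates exceed that of $o_v$ by at least some $\eta>0$. On those parts, $y_{x'}\ge y^*+(x'-x)\eta$. Agreement on $\{y_x<y^*\}$ would therefore extend the agreement in (∗), for $x'$, beyond $y^*$.

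In case (a), take $x''<x<x'$ in $\mathcal X(v)$. Facts 1 and 2 contradict each other.

In case (b), the support of each $\mu_v$ is the whole curve $\{(\alpha(u),\beta(u))\}$, and likewise for $\tilde\mu_v$. So $o_v$ does not depend on $v$. Take $v<v'$, and let $x_1=\max\mathcal X(v)$ and $x'=\max\mathcal X(v')$, so that $x_1<x'$. Pick $x_2<x'$ in $\mathcal X(v')$, and set $x=\max(x_1,x_2)<x'$.

Fact 1 at $v$ shows that the two curves coincide in $\{y_{x_1}<y^*\}$, and hence in $\{y_x<y^*\}$. On this common arc $y_{x_2}<y^*$, and $y_{x_2}$ is injective on each curve. By (∗) at $v'$, $\tilde\mu_{v'}=\vartheta\mu_{v'}$ on $\{y_x<y^*\}$. This contradicts Fact 2 at $v'$. ∎

**Proof of Corollary 4.1.** Take the structures of Theorem 2.1(a) with normal $\varepsilon_0$. Replace their copula densities by $(1-\delta)c+\delta$ and $(1-\delta)\tilde c+\delta$, which are continuous and strictly positive. The two laws of one observation share a component of mass $1-\delta$. The laws of $n$ observations are therefore within $n\delta$ in total variation, so the two error probabilities of any test sum to at least $1-n\delta$. Letting $\delta\downarrow0$ proves the claim. ∎
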